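\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\def\cR{\mathbb{R}}
\def\T{\mathbb{T}}
\def\P{\mathcal{P}}
\def\X{\mathcal{X}}
\def\Z{\mathcal{Z}}
\def\A{\mathcal{A}}

\title[Periodic Forces that Accelerate Every Motion]{Periodic Forces that Accelerate Every Motion on Closed Manifolds of Dimension at Least Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A point constrained to a round sphere of even dimension has a periodic motion under every bounded continuous periodic force. Furi and Pera conjectured the same for all closed manifolds with nonzero Euler characteristic. We show that, in dimension at least four, the matter is decided by a second--order variational problem: can a constant loop be deformed into longer and longer loops while the covariant acceleration stays bounded? If it can, there is a smooth bounded time--periodic force, depending on position and velocity, under which the speed of \emph{every} motion tends to infinity, even against all controls of a prescribed size. If it cannot, and the Euler characteristic is nonzero, every bounded continuous periodic force has a periodic motion. Every closed connected manifold of dimension at least four carries metrics of the first kind.
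\end{abstract}

\maketitle

\section{Introduction}

The principle of Herglotz brings nonconservative mechanics within reach of the calculus of variations. Machado, Abrunheiro and Martins \cite{MAM} developed its second--order version on the Euclidean sphere, by variational and by optimal control methods. Their examples were curves of least covariant acceleration and the pendulum in a resistive medium, and they proposed passing from spheres to other Riemannian manifolds. For the forced pendulum, that passage meets an old problem.

Consider a point moving on a closed Riemannian manifold $M$ under a bounded force that is periodic in time. A motion with the same period as the force is called a forced oscillation. In a medium with viscous resistance, one exists whenever the Euler characteristic $\chi(M)$ is nonzero \cite{BD,Furi}. Furi and Pera showed that no resistance is needed on round spheres of even dimension \cite{FP91,FP93b}, and conjectured that $\chi(M)\neq0$ is always sufficient; see \cite{FP93,Furi}. The frictionless problem is recorded as open in \cite{BCFP09,BCFP12}, where delayed forces are also considered. Existence results under additional conditions on the boundary of a region are given in \cite{Pol}.

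In this paper we determine, in dimension at least four, the Riemannian manifolds for which the conjecture holds, for bounded forces that may depend on the velocity. The criterion is a number $\A(g)\in[0,\infty]$ attached to the metric $g$: the least bound on the covariant acceleration that allows a constant loop to be deformed into loops whose length tends to infinity. If $\A(g)=\infty$ and $\chi(M)\ne0$, forced oscillations always exist. This follows readily from the continuation principle of \cite{FP93}.

Our main result is a strong converse. If $\A(g)<\infty$ and $\dim M\geq4$, one smooth bounded periodic force drives the speed of every motion to infinity, in the future and in the past. There is then no periodic motion of any period, and no bounded motion at all. The force can be chosen so that this survives all disturbances of a given size. We also show that, in these dimensions, any metric can be changed inside an arbitrarily small ball so that $\A(g)<\infty$. Thus no topological hypothesis can repair the conjecture there. We do not treat surfaces, or the problem restricted to forces independent of the velocity.

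The proof uses several classical ideas. From control theory we take the damping feedback of Jurdjevic and Quinn \cite{JQ}, the patching of local feedbacks of Artstein \cite{Art}, and the use of additional feedback to absorb disturbances \cite{Son}. From topology we take the removal of critical points by sending them to infinity, as in \cite{Hir}. The long loops lie in a Heisenberg manifold and are reminiscent of Thurston's example in \cite{Sul}. The step that joins these ideas is the construction of an open tube of periodic motions, reaching from rest to infinite speed under a bounded force. The critical points of a Lyapunov function are expelled through this tube.

The paper is organized as follows. Section \ref{prel} fixes the notation. In Section \ref{var} we formulate the variational problem and construct metrics for which its value is finite. Section \ref{con} contains the main theorem, stated as a control problem, and the resulting classification. Section \ref{ex} returns to the sphere and to motion in a resistive medium.

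\section{Preliminaries on Forced Motions} \label{prel}

Throughout, $M$ is a closed connected smooth manifold of dimension $n$, and $g=\langle\cdot,\cdot\rangle$ is a smooth metric. We normalize the period to $1$ and put $\T=\cR/\mathbb{Z}$ and $\X=\T\times TM$. A \emph{force} assigns to each $(t,x,v)\in\X$ a vector $f(t,x,v)\in T_xM$. Its \emph{motions} are the solutions of
\begin{equation}\label{motion}
\frac{D^2x}{dt^2}=f(t,x,\dot x),
\end{equation}
where the left--hand side is the covariant acceleration. We write $\|f\|=\sup|f|$. Any second--order equation, given in a chart or by means of another metric, can be written in the form (\ref{motion}).

Let $Z_f$ be the vector field on $\X$ defined by (\ref{motion}). For a smooth function $V$ on $\X$, let $\nabla_vV$ be its gradient along the fibres of $TM$, and let $\Delta V=\langle v,\nabla_vV\rangle$ be its radial derivative. Then
\begin{equation}\label{affine}
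Z_fV=Z_0V+\langle f,\nabla_vV\rangle .
\end{equation}
In unit time the speed of a motion changes by at most $\|f\|$. Hence $Z_f$ is complete if $f$ is smooth and bounded.

A \emph{loop} is an element $\gamma$ of $C^2(\T,M)$. Its length is $\ell(\gamma)$, and its \emph{lift} is the curve $t\mapsto(t,\gamma(t),\dot\gamma(t))$ in $\X$. A forced oscillation is a loop that solves (\ref{motion}).

We need one published result on forced oscillations. It is stated in \cite{FP93} for submanifolds of Euclidean space, which is no restriction by Nash's theorem.

\begin{theorem}[Furi and Pera \cite{FP93}]\label{FP}
Let $\chi(M)\neq0$ and let $f$ be a continuous force. The set of pairs $(\lambda,x)\in[0,\infty)\times C^1(\T,M)$ that solve $\frac{D^2x}{dt^2}=\lambda f(t,x,\dot x)$ has an unbounded closed connected subset containing a pair $(0,x_0)$ with $x_0$ constant.
\end{theorem}

\section{A Second--Order Variational Problem for Loops} \label{var}

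The problem that governs our results involves only the metric.

\begin{quote}
\textbf{Problem ($\P_V$):} Among the continuous paths of loops $\gamma_s$, $s\in[0,\infty)$, such that $\gamma_0$ is constant and $\ell(\gamma_s)\to\infty$ as $s\to\infty$, minimize
$$
\sup_{s\geq0}\ \max_{t\in\T}\ \Bigl|\frac{D^2\gamma_s}{dt^2}(t)\Bigr| .
$$
\end{quote}

We denote the infimum by $\A(g)\in[0,\infty]$.

\begin{theorem}\label{exist}
If $\chi(M)\ne0$, every continuous force with $\|f\|<\A(g)$ has a forced oscillation.
\end{theorem}

\begin{proof}
Suppose that $f$ has none, and fix $C$ with $\|f\|<C<\A(g)$. On the connected set of Theorem \ref{FP} we have $\lambda\neq1$, hence $\lambda<1$. By the equation, this set projects continuously into $C^2(\T,M)$. Its image $\mathcal C$ is connected, contains a constant loop, and has unbounded length. By the Arzel\`a--Ascoli theorem and the equation, each set $\mathcal C_j=\mathcal C\cap\{j\le\ell\le j+1\}$ is compact.

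Cover $\mathcal C_j$ by finitely many path--connected open sets of loops, each meeting $\mathcal C_j$, on which the acceleration is less than $C$ and $j-1<\ell<j+2$. The intersection graph of all these sets is connected, infinite and locally finite. By K\"onig's lemma it has an infinite simple path, starting at a set that contains a constant loop. Following this path gives a competitor in ($\P_V$) with cost at most $C$, a contradiction.
\end{proof}

The next result shows that the topology of $M$ cannot force $\A(g)$ to be infinite.

\begin{theorem}\label{metric}
If $n\geq4$, any metric on $M$ can be changed inside any given coordinate ball so that the new metric $g$ satisfies $\A(g)<\infty$.
\end{theorem}

\begin{proof}
Let $N$ be the quotient of $\cR^3$ by the group generated by
$$
p\mapsto(p_1+1,p_2,p_3),\qquad p\mapsto(p_1,p_2+1,p_3-p_1),\qquad p\mapsto(p_1,p_2,p_3+1),
$$
with the metric $dp_1^2+dp_2^2+(dp_3+p_2\,dp_1)^2$. For a curve in $N$, put $J=\dot p_3+p_2\dot p_1$. The Euler--Lagrange expressions of the kinetic energy show that, in the orthonormal frame $(\partial_1-p_2\partial_3,\partial_2,\partial_3)$, the covariant acceleration is
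\begin{equation}\label{nil}
\bigl(\ddot p_1+J\dot p_2,\ \ \ddot p_2-J\dot p_1,\ \ \dot J\bigr).
\end{equation}
For $s\geq0$ consider the curve
$$
p_1=t+s\cos2\pi t,\qquad p_2=2\pi+\pi s^2+s\sin2\pi t,\qquad p_3=\int_0^t(2\pi-p_2\dot p_1)\,d\tau .
$$
Since $\int_0^1p_2\dot p_1\,dt=2\pi$, the function $p_3$ is periodic, and the curve is a loop in $N$. Its length is at least $2\pi s-1$. As $J=2\pi$, its acceleration (\ref{nil}) equals $(0,-2\pi,0)$ for every $s$.

The manifold $N$ is the circle bundle of Euler number $\pm1$ over the two--torus. It is therefore diffeomorphic to the preimage, under the Hopf map $\cR^4\setminus\{0\}\to\cR^3\setminus\{0\}$, of an embedded torus enclosing the origin. An orientable hypersurface of $\cR^4$ has trivial normal bundle, so $N\times\cR^{n-3}$ embeds as an open subset of the given ball.

Choose $g$ to be the product metric near $N\times\{0\}$ and the original metric outside the ball. Then $N$ is totally geodesic, and the above loops have acceleration of norm $2\pi$ in $M$. The loop with $s=0$ lies in a ball, so a compact path joins it to a constant loop. The concatenated path has finite cost.
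\end{proof}

\section{Forced Motions from a Control Viewpoint} \label{con}

We now allow a control to act against the force.

\begin{quote}
\textbf{Problem ($\P_C$):} Given a force $f$ and a number $\eta>0$, find a measurable control $u(t)\in T_{x(t)}M$ with $|u|\le\eta$ and a solution of
\begin{equation}\label{control}
\frac{D^2x}{dt^2}=f(t,x,\dot x)+u(t),
\end{equation}
defined on a positive or negative half--line, whose speed does not tend to infinity as $|t|\to\infty$.
\end{quote}

Solutions of (\ref{control}) are understood to have locally absolutely continuous velocity. No periodicity is required of $u$.

\begin{theorem}\label{main}
Let $n\geq4$ and $\A(g)<\infty$. For every $\eta>0$ there is a smooth bounded force $f$ for which {\rm($\P_C$)} has no solution. That is, $|\dot x(t)|\to\infty$ as $|t|\to\infty$ along every solution of {\rm(\ref{control})} on a half--line with $|u|\le\eta$.
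\end{theorem}

The proof occupies Subsections \ref{s1}--\ref{s5}.

\subsection{Reduction to a function without critical points}\label{s1}

Call a smooth function $V:\X\to\cR$ \emph{admissible} if there is a constant $C$ such that every point has a neighbourhood carrying a smooth force $F$ with $|F|\le C$ and $Z_FV\geq0$. By (\ref{affine}), a local force with $Z_FV=0$ exists near any point where $\nabla_vV\neq0$. On a compact part of $\X$, the uniform bound $C$ is automatic once local forces exist.

\begin{lemma}\label{lyap}
If some admissible function has no critical point in $\X$, then the conclusion of Theorem {\rm\ref{main}} holds.
\end{lemma}

\begin{proof}
Let $V$ be such a function. A partition of unity and (\ref{affine}) give a smooth bounded force $F$ on $\X$ with $Z_FV\geq0$. Put
$$
f_1=F+\frac{\nabla_vV}{1+|\nabla_vV|^2},\qquad\text{so that}\qquad Z_{f_1}V=Z_FV+\frac{|\nabla_vV|^2}{1+|\nabla_vV|^2}\geq0 .
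$$
Suppose that $V$ is constant on an arc of an orbit of $Z_{f_1}$. On this arc $\nabla_vV=0$ and $Z_FV=0$, so it is also an orbit of $Z_F$. The nonnegative function $Z_FV$ attains its minimum there, so its differential vanishes. In local coordinates, $Z_F=\partial_t+\sum v^i\partial_{x^i}+\sum a^i\partial_{v^i}$ and
$$
\partial_{v^j}(Z_FV)=Z_F(\partial_{v^j}V)+\partial_{x^j}V+\sum_i(\partial_{v^j}a^i)\,\partial_{v^i}V .
$$
It follows that $\partial_xV=0$ on the arc, and then $\partial_tV=Z_FV=0$. This contradicts $dV\neq0$. Hence $V$ increases strictly along the flow $\Gamma^\tau$ of $Z_{f_1}$.

Define $W=\int_0^1V\circ\Gamma^\tau\,d\tau$. Then $q:=Z_{f_1}W=V\circ\Gamma^1-V$ is positive everywhere. With $p=\nabla_vW$ and $\mu=q/(2\eta)$, set
$$
f=f_1+\frac{\eta\,p}{\sqrt{|p|^2+\mu^2}} .
$$
This force is smooth and bounded. Along any solution of (\ref{control}) with $|u|\le\eta$,
$$
\frac{dW}{dt}\geq q-\eta\Bigl(|p|-\frac{|p|^2}{\sqrt{|p|^2+\mu^2}}\Bigr)\geq q-\eta\mu=\frac q2>0 .
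$$

Suppose that $|\dot x(t_j)|\le L$ for a sequence $t_j\to+\infty$ with $t_{j+1}\geq t_j+1$. During each interval $[t_j,t_j+1]$ the state lies in the compact set $\{|v|\le L+\|f\|+\eta\}$. So $W$ gains a fixed positive amount on each of these intervals, and it never decreases. This is impossible, because $W$ is bounded on that compact set. The argument for $t\to-\infty$ is the same.
\end{proof}

\subsection{A periodic model and a normal form for the path}\label{s2}

Fix a chart $\cR^n\subset M$ with standard basis $e_1,\dots,e_n$, and let $B_j$ be its open ball of radius $j$ about the origin. Choose a Morse function $U$ on $M$ whose critical points all lie in $B_1$. Choose also an auxiliary metric $\bar g$ that is Euclidean on $B_8$, and a constant $\kappa$ with $\kappa g\geq\bar g$. Define
$$
E(x,v)=\tfrac12(1-\vartheta)\,\bar g(v,v)+\tfrac12\vartheta\,\kappa\, g(v,v),
$$
where $\vartheta$ is a smooth nondecreasing function of $|v|_{\bar g}$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Then $\Delta E>0$ for $v\neq0$, and $Z_0E=0$ at large speeds.

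Since $E$ increases strictly along rays in the fibres, every immersed loop has a unique orientation--preserving reparametrization, with period $1$ and the same initial point, along which $E$ is constant. We call this constant the \emph{level} of the loop. By the implicit function theorem, the reparametrization depends smoothly on parameters. For long loops it is the parametrization with constant $g$--speed.

Next, choose a smooth map $R:\T\to SO(n)$ with $R(0)=I$ and $\int_0^1R\,dt=0$, which acts on the plane of $e_2,e_3$ as the rotation by $2\pi t$. To construct it, split the orthogonal complement, of dimension $n-2\geq2$, into blocks of dimension two or three. On the former, use the rotation by $2\pi t$. On the latter, use the product of the rotations by $2\pi t$ and $4\pi t$ about two perpendicular axes, which has mean zero.

Put $Q(t)=\int_0^tR\,d\tau$. This matrix is periodic and has norm at most $1$. The \emph{model equation} $\ddot x=\dot RR^{-1}\dot x$ has the solutions
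\begin{equation}\label{model}
x(t)=c+Q(t)A,\qquad \dot x(t)=R(t)A,\qquad c,A\in\cR^n,
\end{equation}
all of period $1$. Its first integrals are $A=R^{-1}v$ and $c=x-QR^{-1}v$. For $0<r<1/8$, let $\Z_1\subset\X$ be the open set filled by the lifts of the loops (\ref{model}) with $|c|<2$ and $|A|<4r$. It lies over $B_3$.

\begin{lemma}\label{path}
There exist $r\in(0,1/8)$ and a smooth family of loops $\gamma_s$, $s>-1$, with the following properties.
\begin{enumerate}
\item[(i)] For $s\le4$, $\gamma_s(t)=se_1+3rQ(t)e_3$.
\item[(ii)] $E(\gamma_s,\dot\gamma_s)=\frac12a(s)^2$ is independent of $t$, with $a(s)>2r$ and $a(s)\to\infty$. The covariant accelerations are bounded by a constant $C_0$.
\item[(iii)] The vectors $\partial_s\gamma_s$ and $\dot\gamma_s$ are everywhere linearly independent, and the lifts of different loops are disjoint.
\item[(iv)] For $s\geq5/2$, the lift of $\gamma_s$ does not meet the closure of $\Z_1$.
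\end{enumerate}
\end{lemma}

\begin{proof}
Take a path of finite cost in ($\P_V$) and smooth it. Its loops are null--homotopic and $M$ is connected. We may therefore replace its initial part and obtain a smooth family $\gamma_s$, $s\geq5$, with bounded accelerations and lengths tending to infinity, such that $\gamma_s=se_1+\frac12Qe_3$ for $5\le s\le6$.

Dependent pairs of vectors in $\cR^n$ form a set of codimension $n-1>2$. By jet transversality \cite{GG}, a perturbation on $s>6$, small in the Whitney topology, makes $(s,t)\mapsto\gamma_s(t)$ an immersion. The levels of the loops now have a positive lower bound. Choose $r<1/8$ so that they all exceed $9r^2$.

Extend the family to $-1<s\le5$ by $\gamma_s=se_1+a_0(s)Qe_3$, where $a_0$ is smooth and nondecreasing, equals $3r$ for $s\le4$, and equals $\frac12$ near $5$. The loops with $s\le6$ lie in distinct hyperplanes $x_1=s$. For two points of the parameter surface, having the same image and the same tangent line to the loop is a condition of codimension $2n-1>4$. By multijet transversality \cite{GG}, a second small perturbation on $s>6$ ensures that no two different loops are tangent. We take it small enough to preserve the immersion property and to keep the levels above $8r^2$ for $s\geq5$.

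Finally, reparametrize each loop so that $E$ is constant along it. This leaves the loops with $s\le6$ unchanged, and (i) and (iii) hold. If a loop has length $\ell$ and acceleration at most $C<\ell$, its speed is at least $\ell-C$. Its constant--speed reparametrization therefore has acceleration at most $C\ell^2/(\ell-C)^2$. This gives (ii). For $5/2\le s\le6$, the loop $\gamma_s$ is a model loop with $|c|=s>2$. For $s\geq5$ its level exceeds $8r^2$, whereas $E\le8r^2$ on $\Z_1$. This gives (iv).
\end{proof}

\subsection{The function at low speeds}\label{s3}

The function $E$ is critical along the whole zero section. We replace it by one that has finitely many critical loops, all inside $\Z_1$. In this subsection, norms and gradients refer to $\bar g$.

\begin{lemma}\label{low}
There is an admissible function $V_1$ that equals $E$ for $|v|\geq2r$ and is a first integral of the model equation on $\Z_1$. Its critical points are the points $(t,x,0)$ with $dU(x)=0$.
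\end{lemma}

\begin{proof}
Choose smooth functions $\varphi,\psi:M\to[0,1]$ such that $\varphi=0$ on $B_3$, $\varphi=1$ outside $B_4$, $\psi=1$ on $B_5$, and $\psi=0$ outside $B_6$. Let $\rho$ be a smooth function of $|v|$, equal to $1$ for $|v|\le r$ and to $0$ for $|v|\geq2r$. Take $\varepsilon>0$ small, and then $\delta>0$ small compared with $\varepsilon$. For $|v|\le2r$ put
$$
w=v-\varepsilon\varphi(x)\nabla U(x),\qquad \hat c=x-\psi(x)Q(t)R(t)^{-1}w,
$$
where $\hat c=x$ outside $B_6$. Define
$$
V_1=(1-\rho)E+\rho\,\bigl(\tfrac12|w|^2+\delta U(\hat c)\bigr).
$$
On $\Z_1$ we have $V_1=\frac12|A|^2+\delta\rho(|A|)U(c)$, which is a first integral of the model equation.

At large speeds the zero force conserves $V_1$. It therefore suffices to find local forces near the points where $\nabla_vV_1=0$, and to decide which of these points are critical. Since $V_1-E$ is $C^1$--small, such a point has $|v|<r$. Near it $V_1=\frac12|w|^2+\delta U(\hat c)$, and at the point itself $w=O(\delta)$.

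Suppose first that $x\in B_5$. Use the second--order equation $\dot w=\dot RR^{-1}w$. Along its solutions $R^{-1}w$ is constant, so $|w|$ is constant and $\frac{d\hat c}{dt}=v-w=\varepsilon\varphi\nabla U(x)$. Hence
$$
\frac{dV_1}{dt}=\delta\varepsilon\,\varphi(x)\,\bar g\bigl(\nabla U(\hat c),\nabla U(x)\bigr).
$$
This is nonnegative near the point: $\varphi$ vanishes on $B_3$, while outside $B_2$ the gradient $\nabla U$ is bounded away from zero and $\hat c-x=O(\delta)$. Moreover, $(t,\hat c,w)$ are local coordinates here. So the point is critical exactly when $w=0$ and $dU(\hat c)=0$, that is, when $v=0$ and $dU(x)=0$.

Suppose next that $x\notin B_4$. Use the second--order equation which makes $w$ parallel for $\bar g$. At the point, $\frac{d\hat c}{dt}=v+O(\delta)=\varepsilon\nabla U(x)+O(\delta)$, and therefore
$$
\frac{dV_1}{dt}=\delta\bigl(\varepsilon|\nabla U(x)|^2+O(\delta)\bigr)>0 .
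$$
The inequality persists nearby, and the point is not critical.
\end{proof}

\subsection{A tube of periodic motions}\label{s4}

We now prolong $\Z_1$ to infinity along the loops $\gamma_s$. Norms refer again to $g$.

\begin{lemma}\label{tube}
There exist an admissible function $V_2$ with the same critical points as $V_1$, a connected open set $\Z\subset\X$, and a smooth bounded force $F_*$ on $\Z$, such that:
\begin{enumerate}
\item[(i)] $\Z$ contains $\Z_1$ and the lifts of all $\gamma_s$ with $s>0$;
\item[(ii)] every motion of $F_*$ that starts in $\Z$ stays in $\Z$ and has period $1$;
\item[(iii)] $Z_{F_*}V_2=0$ on $\Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: coordinates along the path.} Consider the linear isomorphisms $I_{s,t}:\cR^n\to T_{\gamma_s(t)}M$ such that
\begin{equation}\label{frame}
I_{s,t}\,e_1=\partial_s\gamma_s(t),\qquad I_{s,t}\,R(t)e_3\ \text{ is a positive multiple of }\ \dot\gamma_s(t).
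\end{equation}
By Lemma \ref{path}(iii) they form a fibre bundle over $(-1,\infty)\times\T$, and the identity is a section for $s\le4$. By homotopy lifting there is a smooth global section $I_{s,t}$ that equals the identity for $s\le3$. Using the exponential map of $\bar g$, define for $\xi\in\cR^n$ near the positive $e_1$--axis
$$
\Phi_t(\xi)=\overline{\exp}_{\gamma_{\xi_1}(t)}\bigl(I_{\xi_1,t}(\xi-\xi_1e_1)\bigr).
$$
Its differential at $se_1$ is $I_{s,t}$. For $\xi_1<3$ we have $\Phi_t(\xi)=\xi+3rQ(t)e_3$.

For $(b,k)\in\cR^n\times\cR^n$ close to the ray $\{(se_1,0):s\geq0\}$, consider the loop
$$
y_{b,k}(t)=\Phi_t\bigl(b+Q(t)k\bigr),
$$
and let $\Theta(t,b,k)$ be its lift at time $t$. The map $\Theta$ is the composition of the change of variables $(b,k)\mapsto(\xi,\dot\xi)=(b+Qk,Rk)$ with
$$
(\xi,\dot\xi)\mapsto\bigl(\Phi_t(\xi),\ \partial_t\Phi_t(\xi)+d\Phi_t(\xi)\dot\xi\bigr).
$$
So it is a local diffeomorphism along the ray. There $y_{se_1,0}=\gamma_s$, and $\Theta$ is injective and proper by Lemma \ref{path}.

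Put $d=(|b-b_1e_1|^2+|k|^2)^{1/2}$. For a sufficiently small positive continuous function $h$ on $[0,\infty)$, the map $\Theta$ identifies the set $\{b_1>0,\ d<h(b_1)\}$ with an open set $\mathcal N\subset\X$. We may assume that $V_1=E$ on $\mathcal N$, and that $E\to\infty$ there as $b_1\to\infty$. The loops $y_{b,k}$ are the motions of a smooth force $F_2$ on $\mathcal N$, with first integrals $b$ and $k$. After decreasing $h$, the following also hold:
\begin{itemize}
\item $|F_2|\le C_0+1$;
\item for $b_1<5/2$, we have $y_{b,k}=b+Q(k+3re_3)$, so $F_2$ is the force of the model equation;
\item the part $b_1\geq5/2$ of $\mathcal N$ is disjoint from $\Z_1$.
\end{itemize}

\emph{Step 2: a first integral that matches $E$.} On $\mathcal N$ define
$$
H=\tfrac12\,|k+a(b_1)e_3|^2 ,
$$
using the Euclidean norm. Then $Z_{F_2}H=0$. Moreover, $H=E$ where $d=0$, and also where $b_1<5/2$.

We claim that $\Delta H>0$ where $d=0$. Fix $t$ and $x$, and vary $v$ in the direction $\dot\gamma_s(t)$. By (\ref{frame}), $\xi$ stays fixed and $\dot\xi$ varies by $\lambda R(t)e_3$ with $\lambda>0$. So $k$ varies by $\lambda e_3$, and $b$ varies by $-\lambda Q(t)e_3$. The latter vector has no $e_1$--component. Hence $\Delta H=\lambda a(s)>0$.

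We also have $Z_{F_2}E=0$ where $d=0$, by Lemma \ref{path}(ii). After decreasing $h$ once more, there are thus positive continuous functions $m,K$ on $[0,\infty)$ such that, on $\mathcal N$,
\begin{equation}\label{est}
\Delta E\geq2m,\qquad \Delta H\geq2m,\qquad |v|\,|Z_{F_2}E|\le m,\qquad |H-E|\le Kd,
\end{equation}
and the radial vector field $\Delta$ has length at most $K$ in the coordinates $(b,k)$. Here $m$ and $K$ are evaluated at $b_1$.

\emph{Step 3: interpolation.} There is a smooth function $\omega(b,k)\in[0,1]$ that equals $1$ near $d=0$, vanishes for $d\geq h(b_1)/2$, and satisfies
\begin{equation}\label{cut}
d\,|\nabla\omega|\le m/K^2 .
\end{equation}
To see this, take a locally finite partition of unity $\{\beta_j\}$ on $[0,\infty)$ with compact supports. For $h_j>0$, take a logarithmic cutoff $\omega_j$ that equals $1$ near $0$, vanishes on $[h_j,\infty)$, and satisfies $\tau|\omega_j'(\tau)|\le h_j$. The function $\omega=\sum_j\beta_j(b_1)\,\omega_j(d)$ satisfies $d\,|\nabla\omega|\le\sum_jh_j(\beta_j+|\beta_j'|)$. It has the required properties when the $h_j$ are small enough.

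Set $V_2=E+\omega(H-E)$ on $\mathcal N$, and $V_2=V_1$ elsewhere. The difference $V_2-V_1$ is supported in $\{b_1\geq5/2,\ d\le h(b_1)/2\}$, which is closed in $\X$. So $V_2$ is smooth. On $\mathcal N$, (\ref{est}) and (\ref{cut}) give
$$
\Delta V_2=(1-\omega)\Delta E+\omega\Delta H+(H-E)\Delta\omega\geq m .
$$
In particular, no critical point has been created or lost. Since $\omega$ and $H$ are first integrals, $Z_{F_2}V_2=(1-\omega)Z_{F_2}E$. Hence the force
$$
F_2-\frac{(1-\omega)\,Z_{F_2}E}{\Delta V_2}\,v
$$
conserves $V_2$ on $\mathcal N$, and by (\ref{est}) its norm is at most $C_0+2$. Near every point outside $\mathcal N$ we have $V_2=V_1$. Thus $V_2$ is admissible.

Finally, let $\Z_2=\{b_1>0,\ d<h_*(b_1)\}$, where $h_*$ is positive, continuous, and so small that $\omega=1$ on $\Z_2$. Put $\Z=\Z_1\cup\Z_2$. Let $F_*$ be the model force on $\Z_1$ and $F_2$ on $\Z_2$. The two forces agree on the intersection, which contains the lift of $\gamma_1$. Each of the two sets is connected and is a union of periodic orbits. Since $V_2=V_1$ on $\Z_1$ and $V_2=H$ on $\Z_2$, properties (i)--(iii) follow.
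\end{proof}

\subsection{Expelling the critical points}\label{s5}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal O\subset TM$ be the slice $t=0$ of $\Z$. The flow of $F_*$ identifies $\Z$ with $\T\times\mathcal O$, and under this identification $V_2$ is a function $G$ on $\mathcal O$. The open set $\mathcal O$ is connected. It contains the finitely many critical points of $G$, as well as the ray $\{(\gamma_s(0),\dot\gamma_s(0)):s\geq1\}$, which is properly embedded in $TM$.

Extend this ray backwards, inside $\mathcal O$, to a smooth properly embedded ray $\Lambda$ that passes through all the critical points of $G$. Choose a thin tubular neighbourhood of $\Lambda$ in $\mathcal O$, with coordinates $(\sigma,\zeta)\in(-1,\infty)\times\cR^{2n-1}$. We arrange that $\Lambda=\{\sigma\geq0,\ \zeta=0\}$, and that $\mathcal T=\{\sigma\geq-\frac12,\ |\zeta|\le1\}$ is closed in $TM$.

Let $\nu$ be a smooth function with values in $[0,1]$ that vanishes exactly on $\Lambda$ and equals $1$ outside $\mathcal T$. Consider the map
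$$
(\sigma,\zeta)\mapsto\Bigl(-1+\int_{-1}^\sigma\frac{d\tau}{\nu(\tau,\zeta)},\ \zeta\Bigr).
$$
For $\zeta\neq0$ it is a diffeomorphism of $(-1,\infty)$ in the first variable. For $\zeta=0$ it takes $(-1,0)$ onto $(-1,\infty)$, because the integral diverges at $0$. It is the identity outside $\mathcal T$. Its inverse therefore extends to a diffeomorphism $\Psi:\mathcal O\to\mathcal O\setminus\Lambda$, and $G\circ\Psi$ has no critical point.

Define $V=G\circ\Psi$ on $\Z\cong\T\times\mathcal O$, and $V=V_2$ elsewhere. The union $\mathcal K$ of the orbits through $\mathcal T$ is closed in $\X$, since $\mathcal T$ is closed and speeds change by at most $\|F_*\|$ in one period. Outside $\mathcal K$ we have $V=V_2$. Hence $V$ is smooth and has no critical point.

On $\Z$, the function $V$ is conserved by the bounded force $F_*$. On $\X\setminus\mathcal K$ it coincides with the admissible function $V_2$. These two open sets cover $\X$, so $V$ is admissible, and Lemma \ref{lyap} completes the proof.
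\end{proof}

Combining Theorems \ref{metric} and \ref{main}, we obtain the following.

\begin{corollary}\label{all}
Every closed connected manifold of dimension at least four carries a smooth metric and a smooth bounded force $f(t,x,v)$, periodic in $t$, such that the speed of every motion tends to infinity as $t\to\pm\infty$. The same holds for all continuous forces in a uniform neighbourhood of $f$.
\end{corollary}

We also obtain the classification announced in the Introduction.

\begin{corollary}\label{class}
Let $n\geq4$ and $\chi(M)\neq0$. For a metric $g$ on $M$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\A(g)=\infty$;
\item[(b)] every bounded continuous force has a forced oscillation;
\item[(c)] every smooth bounded force has a motion whose speed does not tend to infinity as $t\to+\infty$;
\item[(d)] the forces that have a periodic motion, of any period, are uniformly dense among the bounded continuous forces.
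\end{enumerate}
\end{corollary}

\begin{proof}
Theorem \ref{exist} shows that (a) implies (b), and (b) clearly implies (c) and (d). If (a) fails, the force of Theorem \ref{main} violates (c). No force within distance $\eta$ of it has a periodic motion, so (d) fails as well.
\end{proof}

\begin{remark}
The hypothesis $\chi(M)\ne0$ cannot be dropped from Corollary \ref{class}. On a flat torus, a contractible loop with acceleration at most $C$ has mean velocity zero, hence speed at most $C$. So $\A(g)=\infty$, yet a nonzero constant force accelerates every motion.
\end{remark}

\section{Illustrative Examples} \label{ex}

We apply the results to the two settings considered in \cite{MAM}.

\subsection{A Herglotz Problem on $S^n$}

The round metric on $S^n\subset\cR^{n+1}$ has $\A(g)=\infty$. This is the winding number argument of \cite{FP91,FP93b}, which we recall.

Let $x$ be a loop with acceleration at most $C$ and $|\dot x(0)|>C$. The bivector $x\wedge\dot x$ has derivative $x\wedge\frac{D^2x}{dt^2}$, so it stays within distance $C$ of its initial value. Project $x$ orthogonally onto the oriented plane spanned by $x(0)$ and $\dot x(0)$. The projection has norm at most $1$ and angular momentum at least $|\dot x(0)|-C>0$. It therefore avoids the origin, and its winding number is at least $(|\dot x(0)|-C)/2\pi$. Along a path of finite cost in ($\P_V$), this integer would be eventually constant and would also tend to infinity. So there is no such path.

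Now fix $\beta\in\cR$ and a bounded continuous force $f$. Consider the second--order Herglotz problem of minimizing $z(1)$ over all loops, where
$$
\dot z=\frac12\Bigl|\frac{D^2x}{dt^2}-f(t,x,\dot x)\Bigr|^2-\beta z,\qquad z(0)=0 .
$$
We have $z(1)\geq0$, with equality exactly for forced oscillations. On a round sphere of even dimension, the value $0$ is therefore attained for every $f$. If $n\geq4$, a change of the metric in an arbitrarily small ball makes it unattainable for a nonempty open set of forces.

\subsection{Motion in a Resistive Medium}

The Herglotz Lagrangian $\frac12\langle\dot x,\dot x\rangle-\alpha z$, with $\alpha>0$, describes a point subject to viscous resistance. Under an applied force, its equation is
\begin{equation}\label{res}
\frac{D^2x}{dt^2}+\alpha\dot x=f(t,x,\dot x).
\end{equation}
Let $g$, $\eta$ and $f$ be as in Theorem \ref{main}. For every $\alpha>0$, every solution of (\ref{res}) satisfies
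$$
\frac{\eta}{\alpha}\ \le\ \limsup_{t\to+\infty}|\dot x(t)|\ \le\ \frac{\|f\|}{\alpha}.
$$
The upper bound follows from $\frac{d}{dt}|\dot x|\le\|f\|-\alpha|\dot x|$. If the lower bound failed, the control $u=-\alpha\dot x$ would solve ($\P_C$) on a half--line.

In particular, when $\chi(M)\neq0$, equation (\ref{res}) has forced oscillations for every $\alpha>0$, but all of them have maximal speed of exact order $1/\alpha$. A resistance of magnitude at most $\eta$, such as dry friction, is an allowed control in ($\P_C$) and cannot keep any motion bounded.

\section{Conclusions}

On a closed manifold of dimension at least four with nonzero Euler characteristic, there are exactly two possibilities for bounded periodic forces that may depend on the velocity. Either each of them has a forced oscillation, or an open set of them accelerates every motion without bound. The second--order problem ($\P_V$) decides between the two. The round spheres of even dimension fall in the first case, while every manifold in these dimensions has metrics in the second.

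Three questions are not answered here. The first is whether a smooth closed surface can have $\A(g)<\infty$. The second is whether the forces of Theorem \ref{main} can be chosen independent of the velocity for suitable metrics with $\chi(M)\ne0$. The third is whether $\A(g)$ is the exact amplitude above which forced oscillations can disappear, since Theorem \ref{exist} gives only one inequality.

\end{document}
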